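# Comparing Switching Pulses in Bistable Monotone Systems: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the theorem of Sootla, Mauroy and Gonçalves on the level sets of the switching function, which is the dominant Koopman eigenfunction evaluated at the end of a control pulse. We keep their setting: a bistable system that is monotone for the positive orthant and $C^2$ in the state, with a simple, strictly dominant eigenvalue at the target fixed point. A term-by-term comparison of two sums shows that the switching function has a positive derivative in the pulse length wherever it is nonzero. This one fact replaces three separate arguments and closes a gap in the original proof. It also shows that every nonzero level set is the graph of a nonincreasing function, without the strictness hypothesis previously imposed for positive levels. Two examples show that neither "nonzero" nor "nonincreasing" can be improved.

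## 1. Introduction

Living cells are difficult to measure and actuate in real time, so it is attractive to operate circuits such as the genetic toggle switch (Gardner et al. (2000)) in open loop. The simplest such input is a pulse of magnitude $\mu>0$ and length $\tau>0$:

$$
u(t)=\mu \ \text{ for } 0\le t\le\tau,\qquad u(t)=0 \ \text{ for } t>\tau. \tag{1}
$$

For bistable monotone systems, Sootla et al. (2016b) showed that the set of pulses causing a switch is delimited by a nonincreasing curve.

Sootla et al. (2016a) refined this picture with the *switching function* $r(\mu,\tau)$, whose modulus measures the time still needed to approach the target when the pulse ends. Their main theorem says that the sublevel sets of $|r|$ are order-convex and that the nonzero level sets of $r$ are monotone. The proof imports the monotonicity of the dominant eigenfunction from Sootla and Mauroy (2016). It then uses three different arguments for the level sets, depending on the sign of the level and on an optional strictness hypothesis.

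The closest later result we know is Lemma 1 of Sootla et al. (2018), which compares the derivatives of the eigenfunction along the forced and the unforced vector fields. It gives $\partial_\tau r>0$ when the gradient of the eigenfunction is strictly positive and the vector field is strictly increasing in the input. Without these assumptions only weak inequalities are stated there, and these do not settle the positive levels.

In this paper, we borrow that comparison but make it one coordinate at a time. If a coordinate of the step response has zero velocity, then it has never moved, and its velocity remains zero when the input is removed. Therefore $\partial_\tau r=0$ forces $r=0$. Under the original assumptions, recalled in Sections 2 and 3, this treats both signs of $r$ at once and needs no strictness or irreducibility condition. We also prove the known facts about monotone systems that we use.

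Section 2 fixes the setting, Section 3 states the theorem, and Section 4 gives two limiting examples. The proofs are in the appendices.

## 2. Preliminaries

We study a single-input system

$$
\dot x=f(x,u),\qquad x\in\mathcal D\subseteq\mathbb R^n, \tag{2}
$$

whose admissible input values include $[0,\infty)$. Its solution from $x$ is written $\phi(t,x,u)$ and is understood to exist in $\mathcal D$ for all $t\ge0$. A number in the last argument denotes a constant input. The field $f$ is continuous, and $C^2$ in $x$ for each $u$.

*Koopman Operator.* Let $x^\bullet$ be a stable hyperbolic fixed point for $u=0$. Its basin of attraction $\mathcal B=\mathcal B(x^\bullet)$ is open in $\mathcal D$. As in Sootla et al. (2016a), we assume throughout that the eigenvalues of $J=\partial_xf(x^\bullet,0)$ satisfy

$$
0>\Re\lambda_1>\Re\lambda_j\qquad (j\ge2).
$$

Hence $\lambda=\lambda_1$ is real and simple. Let $v$ be a real eigenvector for $\lambda$. The *dominant eigenfunction* is the $C^1$ function $s:\mathcal B\to\mathbb R$ with $\nabla s(x^\bullet)^Tv=1$ and

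$$
s(\phi(t,x,0))=e^{\lambda t}s(x),\qquad\text{equivalently}\qquad \nabla s(x)^Tf(x,0)=\lambda s(x). \tag{3}
$$

For its existence, see Mauroy and Mezić (2016) and Kvalheim and Revzen (2021).

*Monotone Systems and Their Dominant Eigenfunction.* We write $x\preceq z$ if $x_j\le z_j$ for all $j$, and $x\ll z$ if $x_j<z_j$ for all $j$. A set is *order-convex* if it contains every point lying between two of its points in the order $\preceq$.

**Definition 1.** The system (2) is *monotone* if $x\preceq z$ and $u(\cdot)\le\tilde u(\cdot)$ imply $\phi(t,x,u)\preceq\phi(t,z,\tilde u)$ for all $t\ge0$.

A monotone system satisfies the Kamke–Müller condition (cf. Angeli and Sontag (2003)) in $\operatorname{int}\mathcal D$:

$$
x\preceq z,\quad x_j=z_j,\quad \nu\le\mu\quad\Longrightarrow\quad f_j(x,\nu)\le f_j(z,\mu). \tag{4}
$$

Indeed, $\phi_j(t,z,\mu)-\phi_j(t,x,\nu)$ is nonnegative and vanishes at $t=0$, so its derivative there is nonnegative. Taking $\nu=\mu$ and $z=x+\varepsilon e_k$ with $k\ne j$ shows that the off-diagonal entries of $\partial_xf$ are nonnegative.

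The next fact is due to Sootla and Mauroy (2016). Appendix B gives a direct proof.

**Proposition 2.** *If the system (2) is monotone, then the common sign of $v$ and $s$ can be chosen so that $s$ is nondecreasing on $\mathcal B$.*

We make this choice from now on.

## 3. Comparing Pulses that Switch Between Fixed Points

We use the assumptions of Sootla et al. (2016a).

- **A1.** The field $f$ is jointly continuous, and $C^2$ in $x$ for each $u$.
- **A2.** For $u=0$ there are two stable hyperbolic fixed points $x^\ast$ and $x^\bullet$, and $\mathcal D$ is the closure of the union of their basins.
- **A3.** Under every pulse (1), the trajectory from $x^\ast$ stays in $\operatorname{int}\mathcal D$. For some pulse it converges to $x^\bullet$.

**Definition 3.** The *switching set* and the *switching function* on it are

$$
\mathcal S=\{(\mu,\tau)\in\mathbb R^2_{>0}\mid \phi(\tau,x^\ast,\mu)\in\mathcal B\},\qquad r(\mu,\tau)=s(\phi(\tau,x^\ast,\mu)).
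$$

For $\alpha\ge0$ we set

$$
\mathcal S^\alpha=\{p\in\mathcal S\mid |r(p)|\le\alpha\},\qquad \partial_\pm\mathcal S^\alpha=\{p\in\mathcal S\mid r(p)=\pm\alpha\}.
$$

In particular, $\mathcal S^\infty=\mathcal S$.

**Theorem 4.** *Let the system (2) be monotone and satisfy A1–A3, with $\lambda$ strictly dominant as in Section 2. Then $r$ is nondecreasing on $\mathcal S$, and $\partial_\tau r>0$ wherever $r\ne0$. Moreover:*

*(i) the set $\mathcal S^\alpha$ is order-convex for $0\le\alpha\le\infty$;*

*(ii) for $0<\alpha<\infty$, each of $\partial_-\mathcal S^\alpha$ and $\partial_+\mathcal S^\alpha$ is the graph of a nonincreasing function $\mu\mapsto\tau$, that is, any two points $(\mu_1,\tau_1)$, $(\mu_2,\tau_2)$ of the same set satisfy*

$$
\tau_1<\tau_2\quad\Longrightarrow\quad\mu_1>\mu_2; \tag{5}
$$

*(iii) if also $\phi(t,x^\ast,\nu)\ll\phi(t,x^\ast,\mu)$ for all $\mu>\nu>0$ and $t>0$, then the functions in (ii) are strictly decreasing.*

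We prove the theorem in Appendix A. It contains Theorem 6 of Sootla et al. (2016a), whose three parts are numbered in the same way. For $\partial_+\mathcal S^\alpha$, their part (ii) claims only that $\tau_1<\tau_2$ implies $\mu_1\ge\mu_2$ and that $\mu_1<\mu_2$ implies $\tau_1\ge\tau_2$. Both follow from (5). They claim the graph property of $\partial_+\mathcal S^\alpha$ only under the hypothesis of (iii), imposed at every initial state.

Two points of interpretation should be made explicit. First, "graph of a monotonically decreasing function" means (5) in their proofs. Section 4 shows that a stricter reading would make their part (ii) false. Second, their claim about $\partial_+\mathcal S^\alpha$ in (ii) does not repeat the restriction $\alpha\neq0$ attached to the other claims. Section 4 shows that this restriction is needed. For $\alpha=\infty$ the sets $\partial_\pm\mathcal S^\alpha$ are empty.

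The new proof also avoids two problematic steps of the original. The argument for (ii) treats the points of $\partial_+\mathcal S^\alpha$ as maximal elements of $\mathcal S^\alpha$. Order-convexity does not give this, since a nondecreasing function may be constant on an open set. The argument for (iii) applies the monotonicity in time of the step response to a trajectory whose input has already been switched off.

## 4. Examples

Let $g(x)=-x(x-1)(x-2)$. Both systems below satisfy the assumptions of Theorem 4. Since $g>-1/2$ on $[0,1]$, every pulse with $\mu\ge1$ and $\tau\ge2$ causes a switch in either system.

*A Slow Mode that the Input Does Not Reach.* Consider

$$
\dot x_1=g(x_1)+u,\qquad \dot x_2=-x_2
$$

on $\mathbb R^2$, with $x^\ast=(0,0)$ and $x^\bullet=(2,0)$. Here $J=\operatorname{diag}(-2,-1)$, so $s(x)=x_2$ and $r\equiv0$. The zero level set is all of $\mathcal S$. It is order-convex, yet it contains points $p\ll q$. Thus the level zero must be excluded, and order-convexity alone cannot prove (ii).

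*A Saturating Actuator.* Consider

$$
\dot x=g(x)+\min(u,1)
$$

on $\mathbb R$, with $x^\ast=0$ and $x^\bullet=2$. Then $\lambda=-2$ and $s(x)=\frac12\left(1-(x-1)^{-2}\right)$ on $\mathcal B=(1,\infty)$. The step response for $\mu=1$ crosses $(1,2)$, so $r(1,\cdot)$ takes every negative value. Since $r(\mu,\tau)=r(1,\tau)$ for $\mu\ge1$, each $\partial_-\mathcal S^\alpha$ with $0<\alpha<\infty$ contains a ray $[1,\infty)\times\{\tau\}$. The functions in (ii) therefore need not be strictly decreasing.

## 5. Conclusion

Under the assumptions of Sootla et al. (2016a), the shape of the nonzero level sets of the switching function follows from monotonicity and one observation: $\partial_\tau r$ can vanish only where $r$ does. The argument works coordinate by coordinate, so it concerns orthant orders. We make no claim for other cones or for eventually monotone systems.

## Appendix A. Proof of Theorem 4

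We begin with a property of the step response. Its first assertion, and the diagonal shift used to prove it, are classical (cf. Smith (1995)). The second assertion is what shortens the proof of the theorem.

**Proposition 5.** *Under the assumptions of Theorem 4, let $x=\phi(\tau,x^\ast,\mu)$ with $\mu,\tau>0$. Then $f(x,\mu)\succeq0$, and for every $j$,*

$$
f_j(x,\mu)=0\quad\Longrightarrow\quad f_j(x,0)=0. \tag{A.1}
$$

*Proof:* The velocity $y(t)=f(\phi(t,x^\ast,\mu),\mu)$ solves $\dot y=A(t)y$, where $A(t)=\partial_xf(\phi(t,x^\ast,\mu),\mu)$. By (4), $y(0)\succeq f(x^\ast,0)=0$, and $A(t)+LI$ is entrywise nonnegative on $[0,\tau]$ for a large constant $L$. The function $\eta=e^{Lt}y$ solves $\dot\eta=(A+LI)\eta$. Its Picard iterates are nonnegative, so $\eta\succeq0$, and then also $\dot\eta\succeq0$. In particular, $f(x,\mu)=y(\tau)\succeq0$ and $x\succeq x^\ast$.

If $y_j(\tau)=0$, then the nonnegative, nondecreasing function $\eta_j$ vanishes on all of $[0,\tau]$. Hence $x_j=x_j^\ast$, and (4) gives

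$$
0=f_j(x^\ast,0)\le f_j(x,0)\le f_j(x,\mu)=0. \qquad\blacksquare
$$

*Proof of Theorem 4:* The state $\phi(\tau,x^\ast,\mu)$ is nondecreasing in $\mu$ by Definition 1, and in $\tau$ by Proposition 5. By Proposition 2, $r$ is nondecreasing too.

Let $(\mu,\tau)\in\mathcal S$ and $x=\phi(\tau,x^\ast,\mu)$. The chain rule and (3) give

$$
\partial_\tau r=\sum_j\partial_js(x)\,f_j(x,\mu),\qquad\quad \lambda r=\sum_j\partial_js(x)\,f_j(x,0).
$$

Every term of the first sum is nonnegative. Whenever one of them vanishes, so does the matching term of the second sum, by (A.1). Hence $r\ne0$ implies $\partial_\tau r>0$.

(i) Let $p\preceq q\preceq p'$ with $p,p'\in\mathcal S^\alpha$. The unforced trajectory that follows the pulse $q$ is squeezed between those that follow $p$ and $p'$, so it converges to $x^\bullet$. Thus $q\in\mathcal S$, and $-\alpha\le r(p)\le r(q)\le r(p')\le\alpha$.

(ii) Let $(\mu_1,\tau_1),(\mu_2,\tau_2)\in\mathcal S$ with $\tau_1<\tau_2$, $\mu_1\le\mu_2$ and $r(\mu_2,\tau_2)\ne0$. By (i), $r(\mu_2,\cdot)$ is defined on $[\tau_1,\tau_2]$. It is nondecreasing and has a positive derivative at $\tau_2$, so

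$$
r(\mu_1,\tau_1)\le r(\mu_2,\tau_1)<r(\mu_2,\tau_2).
$$

The two points therefore lie on different levels, which proves (5). By (5), each $\mu$ is paired with at most one $\tau$ on a given nonzero level, and this $\tau$ does not increase with $\mu$.

(iii) It remains to show that $(\nu,\tau)$ and $(\mu,\tau)$ with $\nu<\mu$ cannot lie on the same nonzero level. Let both be in $\mathcal S$, and put $a=\phi(\tau,x^\ast,\nu)$ and $b=\phi(\tau,x^\ast,\mu)$, so that $a\ll b$. If $s(a)\ne0$, then the nonnegative vector $\nabla s(a)$ is nonzero by (3). For small $\varepsilon>0$ we get $s(a)<s(a+\varepsilon\mathbf 1)\le s(b)$, where $\mathbf 1=(1,\dots,1)^T$. $\blacksquare$

## Appendix B. Proof of Proposition 2

We use the formula

$$
s(x)\,v=\lim_{t\to\infty}e^{-\lambda t}\bigl(\phi(t,x,0)-x^\bullet\bigr),\qquad x\in\mathcal B. \tag{B.1}
$$

For a monotone system, each coordinate of the right-hand side is a limit of nondecreasing functions of $x$. Choose $k$ with $v_k\ne0$, and choose the sign so that $v_k>0$. Then $s$ is nondecreasing, as claimed.

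Formula (B.1) is the leading term of the Koopman expansion (Mauroy et al. (2013)) and does not involve monotonicity. We check it for $C^2$ fields. The deviation $z=\phi(t,x,0)-x^\bullet$ solves $\dot z=Jz+q(t)$ with $q=O(|z|^2)$. By linearized stability, $z=O(e^{\beta t})$ for every $\beta>\lambda$ (Coddington and Levinson (1955), Ch. 13). Taking $\beta=3\lambda/4$ shows that $e^{-\lambda t}q(t)$ is integrable on $[0,\infty)$.

The matrix $E(t)=e^{(J-\lambda I)t}$ converges to a projection onto $\mathbb Rv$. By dominated convergence,

$$
e^{-\lambda t}z(t)=E(t)z(0)+\int_0^tE(t-\sigma)\,e^{-\lambda\sigma}q(\sigma)\,d\sigma\ \longrightarrow\ c\,v
$$

for some $c\in\mathbb R$. Finally, (3) gives $s(x^\bullet)=0$ and

$$
s(x)=e^{-\lambda t}s(x^\bullet+z(t))\ \longrightarrow\ c\,\nabla s(x^\bullet)^Tv=c. \qquad\blacksquare
$$
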